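# Tight Certification of the Dual Fast Gradient Method in Exact Arithmetic Requires Exponential Deterministic Time

Claude

*Autonomous unpublished manuscript*

**Abstract** A priori iteration bounds for the fast gradient method on the dual of a parametric convex program can be far above the observed iteration counts. This paper proves that no efficient procedure closes this gap on all instances. We consider Nesterov's constant step size scheme, without restarts and in exact arithmetic, for quadratic programs with identity Hessian, box constraints and equality constraints. Every deterministic procedure that always returns a valid bound within a fixed power of the exact iteration count needs time $2^{\Omega(N)}$ on infinitely many instances of encoding length $N$. The result uses no complexity assumption, and it holds in a fixed dimension and for a single parameter value. The proof shows that the method can simulate a Turing machine for exponentially many steps and then converge early or late according to the outcome. The hard instances are ill-conditioned and have exponentially large iteration counts.

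**Keywords** Fast Gradient Method · Certification · Lagrange Relaxation · Computational Complexity

## 1 Introduction

**Motivation** An optimization method that runs under a deadline needs an iteration bound that is known in advance. The bound has to be valid, computable with reasonable effort, and close to the number of iterations that the method really takes. The last two requirements are hard to meet together. It is natural to hope that a finer analysis, or a stronger computational tool, will eventually reconcile them. We show that for the dual fast gradient method this is impossible in general.

**Problem Setup and Previous Work** Richter, Jones and Morari (2013) study the parametric program

$$\min\ \tfrac12x^THx+g^Tx\quad\text{s.t. } Ax=b,\ \ x\in\mathbb X, \tag{1}$$

where $H\succ0$, the convex set $\mathbb X$ is simple, and $b$ ranges over a compact set. They relax the equality constraint and apply the fast gradient method to the dual. A dual $\epsilon$-solution is then guaranteed after about $2\sqrt{L^*\Delta_d^2/\epsilon}$ iterations. Here $L^*$ is the smallest Lipschitz constant of the dual gradient, and $\Delta_d$ is the worst case distance from the initial iterate to the set of Lagrange multipliers.

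They report that earlier tractable bounds of this form overshoot by up to three orders of magnitude, and they investigate how to compute $L^*$ and $\Delta_d$. They also note that even the exact constants need not give a tight bound. The question behind their work is whether a nearly tight bound can be computed efficiently by any means.

**Contribution and Outline** We answer this question in the negative for the method in exact arithmetic. In a fixed dimension, any deterministic procedure whose bounds are valid and within a fixed power of the exact iteration count needs exponential time (Corollary 1). Unless $\mathrm{NP}=\mathrm{EXP}$, such bounds do not even admit short proofs (Corollary 2).

None of the familiar sources of difficulty is needed. In our instances $H=I$, the set $\mathbb X$ is a box, and the only parameter value is $b=0$. The constant $L^*$, the primal solution and a Lagrange multiplier are all known explicitly. The difficulty lies in the trajectory of the method.

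Section 2 recalls the method and related results, and Section 3 defines the certification problem. Section 4 states and proves the results. Section 5 discusses their limits.

## 2 Review and Related Work

**Lagrange Relaxation** For a closed interval $I$, let

$$h_I(\sigma)=\max_{x\in I}\ \big(\sigma x-\tfrac12x^2\big).$$

This function is convex, and its derivative is the projection $\Pi_I$ onto $I$. Take $H=I$, $b=0$ and $\mathbb X=I_1\times\dots\times I_n$ in (1), and denote the columns of $A$ by $A_i$. The negative of the dual function is

$$\varphi(\lambda)=\sum_{i=1}^n h_{I_i}(-A_i^T\lambda-g_i),\qquad\lambda\in\mathbb R^m. \tag{2}$$

Conversely, every sum of functions $h_I$ of affine arguments has this form. Terms may carry a factor $\frac12$, because $\frac12h_I(\sigma)=2h_{I/2}(\sigma/2)$. A translation of $\lambda$ changes only $g$, so any starting point can be moved to the origin.

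**Fast Gradient Method** We normalize $L^*=1$. The scheme certified by Richter et al (2013, Algorithm 2.1) then reads

$$v_k=\lambda_k-\lambda_{k-1},\qquad \mu_k=\lambda_k+\beta_kv_k,\qquad \lambda_{k+1}=\mu_k-\nabla\varphi(\mu_k), \tag{3}$$

with $v_0=0$. The coefficients are $\beta_0=0$ and $\beta_k=\alpha_k(1/\alpha_{k-1}-1)$, where $\alpha_0=(\sqrt5-1)/2$ and $\alpha_k>0$ solves $\alpha_k^2=(1-\alpha_k)\alpha_{k-1}^2$. Since $1/\alpha_k-1/\alpha_{k-1}\to\frac12$, we have

$$0\le\beta_k\le1,\qquad k(1-\beta_k)\to3. \tag{4}$$

For every minimizer $\lambda^*$ of $\varphi$, Nesterov (2004, Theorem 2.2.3) gives

$$\varphi(\lambda_k)-\varphi(\lambda^*)\le\frac{4\|\lambda_0-\lambda^*\|^2}{(k+2)^2}. \tag{5}$$

We use no other property of the coefficients.

**Related Work** Patrinos and Bemporad (2014) bound the multipliers over a parameter set by mixed-integer programming. Ranjan and Stellato (2024) show that verifying a given number of steps of a first-order method over a parameter set is NP-hard. Li et al (2026) prove APX-hardness of computing the Lipschitz constant of the solution map of a multi-parametric quadratic program. These hardness results come from the search over parameters. Huang et al (2025) avoid this search by sampling and obtain probabilistic guarantees.

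Closer in spirit are results that let an algorithm carry out a hard computation along its path. Predicting the path of the simplex method is PSPACE-complete (Adler et al 2014; Fearnley and Savani 2015). Online gradient descent on a sequence of losses can encode polynomial-space computations (Chatziafratis et al 2019). The intractability that follows from all these results is conditional. We know of no earlier unconditional result for predicting the iteration count of a standard method on one convex program.

We borrow the encoding of a stack by a real number from Siegelmann and Sontag (1995). Our amplifier is a case of classical parametric resonance. That Nesterov's method can magnify perturbations exponentially on a smooth convex function was shown by Attia and Koren (2021).

## 3 Definitions and Assumptions

**Definition 1 (Instance)** *An instance consists of rational data $A\in\mathbb Q^{m\times n}$, $g\in\mathbb Q^n$, a bounded box $\mathbb X\ni0$ and a tolerance $\epsilon>0$, such that $L^*=\|A\|^2=1$. It stands for problem (1) with $H=I$ and $b=0$, solved by (3) from $\lambda_0=0$. Its binary encoding length is denoted by $N$.*

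**Definition 2 (Exact Iteration Count)** *A point $\lambda$ is an $\epsilon$-solution if $\varphi(\lambda)-\min\varphi\le\epsilon$. The exact iteration count $i_{\rm ex}$ is the smallest $i$ such that $\lambda_k$ is an $\epsilon$-solution for all $k\ge i$.*

The valid bounds in the sense of Richter et al (2013, Definition 4) are precisely the integers $i\ge i_{\rm ex}$.

**Definition 3 (Certifier)** *A certifier is a deterministic Turing machine that returns a valid bound for every instance of a given dimension $(m,n)$. It is $C$-tight if this bound never exceeds $(i_{\rm ex}+2)^C$.*

**Definition 4 (Two-Stack Machine)** *A two-stack machine has finitely many states and two infinite stacks with digits in $\{1,3\}$. Each state $q$ reads the top digit $a$ of a stack that depends only on $q$. The branch $(q,a)$ determines the next state and one action: pop the digit read, push a digit on one of the stacks, or do nothing. Initially the input word is on one stack, and all other digits are $1$.*

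*There are two special states. State* acc *leads to* halt*, and* halt *leads to itself without action. The machine accepts if it passes through* acc*.*

Storing the two halves of a tape on the stacks, such a machine simulates any Turing machine with polynomial overhead.

**Assumption 1** *Iteration (3) is carried out in exact arithmetic.*

## 4 Hardness of Tight Certification

**Theorem 1** *Let Assumption 1 hold. For every two-stack machine $\mathcal M$ there is a dimension $(m,n)$ with the following property. For every integer $C\ge2$ there are a constant $T_0$ and a polynomial-time algorithm that maps a word $\omega$ and an integer $T\ge T_0$, written in binary, to an instance of dimension $(m,n)$ with $N=O(|\omega|+\log T)$. Suppose that $\mathcal M$ halts on $\omega$ within $T$ steps, and put $K=T^6$.*

*(i) If $\mathcal M$ does not accept $\omega$, then $i_{\rm ex}\le2K$.*

*(ii) If $\mathcal M$ accepts $\omega$, then none of $\lambda_0,\dots,\lambda_{K^C}$ is a $2\epsilon$-solution. In particular, $i_{\rm ex}>K^C$.*

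The proof occupies Sections 4.1–4.6. We first derive the consequences.

**Corollary 1** *Let Assumption 1 hold. There is a fixed dimension in which, for every integer $C\ge1$, there exists $c>0$ such that every $C$-tight certifier takes more than $2^{cN}$ steps on infinitely many instances. For some $c>0$, the same holds for every certifier whose bound never exceeds $2^{cN}(i_{\rm ex}+1)$.*

*Proof* By the time hierarchy theorem (Hartmanis and Stearns 1965), some language is decidable in time $2^{O(|\omega|)}$ but not in time $O(2^{|\omega|/2})$. Let $\mathcal M$ decide it, and apply Theorem 1 with exponent $2C$ and $T=2^{\Theta(|\omega|)}$. Then $N=O(|\omega|)$.

A $C$-tight certifier returns at most $(2K+2)^C\le K^{2C}$ in case (i), and more than $K^{2C}$ in case (ii). So it decides the language. A running time of $2^{cN}$ on all but finitely many instances is therefore impossible for small $c$. For the second claim, use exponent $2$ and note that $2^{cN}(2K+1)\le K^2$ for small $c$. □

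**Corollary 2** *Let Assumption 1 hold. In a suitable fixed dimension, the following statements are true.*

*(i) Given an instance and an integer $i$ in binary, it is EXP-complete to distinguish the case $i_{\rm ex}\le i$ from the case that $\lambda_i$ is not a $2\epsilon$-solution.*

*(ii) Consider a sound proof system for valid bounds, with proofs that can be checked in polynomial time. If, for some fixed $C$, every instance has a bound of at most $(i_{\rm ex}+2)^C$ with a proof of polynomial size, then $\mathrm{NP}=\mathrm{EXP}$.*

*Proof* Let $\mathcal M$ decide an EXP-complete language. Hardness in (i) follows from Theorem 1 with $i=2K$. For membership, note that one step of (3) magnifies errors by at most a constant factor. Hence $O(i)+\mathrm{poly}(N)$ digits suffice to evaluate $\varphi(\lambda_i)$ to within $\epsilon/4$. The value $\min\varphi$ is obtained by convex quadratic programming.

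In (ii), apply Theorem 1 with exponent $2C$. A proof of a bound of at most $K^{2C}$ witnesses that $\mathcal M$ does not accept. Since EXP is closed under complement, this gives $\mathrm{NP}=\mathrm{EXP}$. □

**Idea of the proof.** We view (3) as the motion of a particle with almost no friction. Six slow oscillations switch six quadratic penalties on and off in turn. Each penalty projects a set of small registers onto a subspace, with an error that is exponentially small in the time for which it acts. One round of projections performs one step of $\mathcal M$, at the price of shrinking the registers.

If $\mathcal M$ accepts, a minute signal is left in one register. Momentum amplifies this signal until it displaces a very flat coordinate, which then takes a long time to return.

Below, $\lambda_k[\xi]$, $\mu_k[\xi]$ and $v_k[\xi]$ denote the components that belong to a group $\xi$ of coordinates. We call $\lambda_k$ the *position*, $v_k$ the *velocity* and $-\nabla\varphi(\mu_k)$ the *force*. A coordinate without force is *free*. Its speed does not increase, and if it is at rest it stays at rest. Asymptotic notation refers to $T\to\infty$, with constants that depend only on $\mathcal M$ and $C$.

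### 4.1 Switches and Damping

For a closed interval $I$ with right endpoint $0$, define the *switch*

$$W_I(\sigma,y)=\tfrac12h_I(\sigma+y)+\tfrac12h_I(\sigma-y).$$

We write $W_-$ if $I=(-\infty,0]$.

**Lemma 1** *The function $W_I$ is convex and nonnegative, and it has the following properties.*

*(i) $\partial_yW_I=\theta y$ for some $\theta\in[0,1]$. The switch is* on *($\theta=1$) if $[\sigma-|y|,\sigma+|y|]\subseteq I$. It is* off *($\theta=0$) if this segment misses the interior of $I$.*

*(ii) $\partial_\sigma W_I\in I$ and $|\partial_\sigma W_I|\le|\sigma|+|y|$.*

*(iii) If $\sigma\ge|y|$, then $W_I$ and its gradient vanish.*

*Proof* The two partial derivatives are $\frac12\big(\Pi_I(\sigma+y)\mp\Pi_I(\sigma-y)\big)$. The map $\Pi_I$ is nondecreasing and $1$-Lipschitz, and it vanishes on $[0,\infty)$, as does $h_I$. □

Thus a large variable $\sigma$ decides whether a small variable $y$ feels the penalty $\frac12y^2$. When the switch is off, it exerts exactly no force on $y$.

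**Lemma 2** *Apply (3) to a convex function $V$ with $L$-Lipschitz gradient, $L\le1$, and put $E_k=V(\lambda_k)+\frac12\|v_k\|^2$.*

*(i) $E_{k+1}\le E_k$.*

*(ii) Suppose that $L\le\frac12$, $\beta_k\ge\frac12$, and that $V$ is $m_0$-strongly convex with $\min V=V(0)=0$. Then $E_{k+1}\le(1-c)E_k$, where $c>0$ depends only on $m_0$.*

*(iii) Suppose that $V$ in (ii) is also quadratic. Then an additional force of norm at most $F$ in every step changes position and velocity by $O(F)$, uniformly in time.*

*Proof* Let $G=\nabla V(\mu_k)$, and let $m_0\ge0$ be a modulus of convexity of $V$. We have

$$\begin{aligned}
V(\lambda_{k+1})&\le V(\mu_k)-(1-\tfrac L2)\|G\|^2,\\
V(\mu_k)&\le V(\lambda_k)+\beta_kG^Tv_k-\tfrac{m_0}2\beta_k^2\|v_k\|^2,\\
\tfrac12\|v_{k+1}\|^2&=\tfrac12\beta_k^2\|v_k\|^2-\beta_kG^Tv_k+\tfrac12\|G\|^2.
\end{aligned}$$

Their sum gives

$$E_{k+1}\le E_k-\tfrac{m_0}2\beta_k^2\|v_k\|^2-\tfrac{1-L}2\|G\|^2.$$

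This proves (i). It also proves (ii), since $\|\lambda_k\|\le\|G\|/m_0+\|v_k\|$ and $E_k\le\frac12(\|\lambda_k\|^2+\|v_k\|^2)$. In (iii), $\sqrt{E}$ is a norm on the pairs $(\lambda,v)$, and each step is a linear contraction in this norm. □

### 4.2 Construction of the Instance

**Parameters.** Put

$$\tau=T^3,\quad K=\tau^2,\quad \eta=K^{-1},\quad \nu=K^{-2},\quad \zeta=\tau^{-3},\quad \vartheta=K^{-5},$$

$$R=K^C,\qquad \delta=R^{-4}K^{-8},\qquad \epsilon=\delta K^{-13},\qquad k_{\max}=\lceil2K^2/\sqrt\epsilon\,\rceil .$$

Note that $R\le k_{\max}=T^{O(1)}$.

**The machine as a piecewise linear map.** Encode a stack $a_1a_2\dots$ by $p=\sum_ja_j4^{-j}$. Then $p\in[\frac13,\frac12]$ if $a_1=1$, and $p\in[\frac56,1]$ if $a_1=3$. Pushing $a$ is the map $p\mapsto(p+a)/4$, and popping $a$ is the map $p\mapsto4p-a$.

Let $U_j\in\mathbb R^d$ consist of the indicator vector of the state and the two stack values after $j$ steps. The vector $U_0$ is rational with $O(|\omega|+1)$ bits. Let $\Sigma(u)$ be the sum of the state coordinates of $u$, so that $\Sigma(U_j)=1$. Using $\Sigma$ for the constant terms, each branch $(q,a)$ acts as a rational linear map $M_{q,a}$. Define

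$$\ell_{q,a}(u)=(a-2)\big(p_q(u)-\tfrac23\Sigma(u)\big)-2\big(\Sigma(u)-u_q\big),$$

where $p_q(u)$ is the value of the stack read in state $q$. For the branch taken at step $j$,

$$\ell_{q,a}(U_j)\ge\tfrac16,\qquad M_{q,a}U_j=U_{j+1}.$$

For every other branch, $\ell_{q,a}(U_j)\le-\frac16$.

**Registers.** Let $l$ range over the triples $(q,a,h)$ with $1\le h\le d$. The *registers* are

$$D=(u,\ s,s',\ z,z',\ r,r',\ o,o').$$

Here $u\in\mathbb R^d$, the vectors $s,s',z,z'$ are indexed by $l$, and $r,r'$ are scalars. The vectors $o,o'$ are scratch space.

Let $M$ be the linear map $u\mapsto(s',z',r')$ given by

$$s'_{q,a,h}=\ell_{q,a}(u),\qquad z'_{q,a,h}=\zeta\,(M_{q,a}u)_h,\qquad r'=u_{\rm acc}.$$

Let $Q$ be the map $z'\mapsto u$ given by $u_h=\sum_{q,a}z'_{q,a,h}$.

Form $\hat M$ by stacking the matrices $MP$ over all signed permutation matrices $P$, with $P=I$ first. By symmetry, $\hat M^T\hat M=\chi I$ with $\chi=O(1)$. Therefore the orthogonal projection of $(u,0)$ onto the graph of $\hat M$ is $(u,\hat Mu)/(1+\chi)$. Define $\hat Q$ and $\chi'$ from $Q$ in the same way. The registers $o$ and $o'$ receive the blocks with $P\ne I$.

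Define six matrices $B_i$ by the following table.

| $i$ | $B_iD$ | Purpose |
|---|---|---|
| 1 | $(s',z',r',o)-\hat Mu$ | evaluate all branches |
| 2 | $(s-s',\ r-r')$ | load the controls and the amplifier |
| 3 | $z-z'$ | erase the branches not taken |
| 4 | $(u,o,s,s',z,r')$ | clear |
| 5 | $(u,o')-\hat Qz'$ | write the next configuration |
| 6 | $(z',o')$ | clear |

Each of them satisfies $I\preceq B_iB_i^T\preceq O(1)\,I$.

**The dual function.** Besides $D$, the vector $\lambda$ contains a timer $t$, oscillators $c_1,\dots,c_6$, a flat coordinate $w$ and one more coordinate $\lambda^\circ$. Define the thresholds

$$S=\tfrac{K^2}4,\qquad S_i=\tfrac{K^2}8+(i-1)\tfrac{\tau K}4\quad(i\le6),\qquad S_7=\tfrac{K^2}8+7T^2\tfrac{\tau K}4,$$

and the intervals $J_i=[\nu(S_i-S),0]$. For a small rational constant $\kappa>0$, let $\varphi$ be the sum of the following terms.

- **(a)** The timer term $h_{[-4,0]}\big((t-S)/4\big)$.
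- **(b)** For each $i\le6$, the two switches $W_{J_i}\big(\nu(t-S),\,c_i/\tau\big)$ and $W_{J_7}\big(\nu(t-S),\,c_i/2\big)$.
- **(c)** For each $i\le6$ and each row $B$ of $B_i$, the switch $W_-\big(\eta(c_i+0.96\nu),\,\kappa BD\big)$. For $i=6$, also the switch $W_-\big(\eta(c_6+0.96\nu),\,3r/\tau\big)$.
- **(d)** For each $l$, the *gate* $W_-(\eta s_l,\kappa z_l)$.
- **(e)** The *trigger* $\frac{\kappa^2}2\sum_\pm\big(\eta(\pm r-\vartheta)-w\big)_+^2$, and the term $\frac\delta2w^2$.
- **(f)** The term $\frac12(\lambda^\circ)^2$.

The iteration starts from $c_i=\nu$ and $u=K^{-6}U_0$, with all other coordinates equal to zero.

The function $\varphi$ has the form (2). Its dimension depends only on $\mathcal M$, and its data have $O(|\omega|+\log T)$ bits. We allow unbounded intervals for now and truncate them at the end.

A switch contributes the square of the linear part of $\sigma$, plus the square of $y$, to the quadratic form $\|A^T\lambda\|^2$. For small $\kappa$ and large $T$, the terms (a)–(e) therefore contribute at most $\frac12\|\lambda\|^2$. The decoupled term (f) makes $L^*=\|A\|^2=1$.

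All terms are nonnegative. They all vanish at the point $\lambda^*$ with $t=S$ and all other coordinates zero. Hence $\min\varphi=0$, the primal solution is $x=0$, and $\|\lambda_0-\lambda^*\|\le K^2$. By (5),

$$\varphi(\lambda_k)\le\epsilon\qquad\text{for all }k\ge k_{\max}. \tag{6}$$

We also record that $w$ can hardly decrease. Since $\varphi(\lambda_0)\le K^2/2$, Lemma 2(i) gives $\|v_k\|\le K$, and so $|\mu_k[w]|\le K(k+1)$. The trigger exerts a nonnegative force on $w$. By induction, $v_k[w]\ge-\delta Kk^2$. Thus, for $k\le k'\le R$,

$$\lambda_{k'}[w]\ge\lambda_k[w]-K^{-7},\qquad \mu_k[w]\ge-2K^{-7}. \tag{7}$$

As $\eta\vartheta=K^{-6}$, it follows that for $k\le R$

$$\text{the force of the trigger on } r \text{ is at most } \eta^2|\mu_k[r]| \text{ in absolute value.} \tag{8}$$

### 4.3 The Clock

We work under the smallness condition

$$\|\mu_k[D]\|\le K^{-4}, \tag{S}$$

which is verified by induction in Section 4.6. Every estimate below for step $k+1$ uses (S) only at steps up to $k$.

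Let $k_i$ be the first step with $\mu_k[t]\ge S_i-1$, and put $\ell=2\arccos0.96=0.5675\ldots$

**Lemma 3** *The timer is nondecreasing, and*

$$k_1=(1+o(1))K,\qquad k_{i+1}-k_i=(1+o(1))\tau\ \ (i\le5),\qquad k_7-k_1=(7+o(1))T^2\tau .$$

*It exceeds $S+1$ from step $(\sqrt2+o(1))K$ on. As long as (S) holds and $k\le k_{\max}$, the following is also true.*

*(i) Before step $k_7$, the switches (c) with index $i$ are off outside certain intervals of steps, the* windows *$(i,j)$, $j\ge0$. Window $(i,j)$ has the endpoints*

$$k_1+\tau\big(\pi+i-1+2\pi j\pm\ell/2+o(1)\big),$$

*uniformly in $j$. Inside it these switches are on, except possibly at its first and last step.*

*(ii) From step $k_7+O(1)$ on, all switches (c) and their gradients vanish. From step $2K$ on, so do the terms (a) and (b). This holds at both $\mu_k$ and $\lambda_k$.*

*Proof* By Lemma 1(ii), the force on $t$ is always nonnegative. It lies in $[1,1+O(K^{-2})]$ while $\mu_k[t]\le S-16$.

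Consider the recursion $\bar v_{k+1}=\beta_k\bar v_k+1$ with $\bar v_0=0$. By (4), the difference $d_k=\bar v_k-k/4$ satisfies $d_{k+1}=\beta_kd_k+o(1)$, so $d_k=o(k)$. Until it comes within $16$ of $S$, the timer therefore has velocity $(1+o(1))k/4$ and position $(1+o(1))k^2/8$ as $k\to\infty$. Since $T^2\tau=o(K)$, the claims on the timer follow.

Near each threshold, $\mu_k[t]$ advances by at least $K/5$ per step. While $\mu_k[c_i]=O(\nu)$, each switch (b) thus changes its state with at most one intermediate step.

(i) Oscillator $i$ rests at $\nu$ until step $k_i$. By Lemma 1(ii) and (S), the switches (c) exert on it a force $O(\eta^2(|\mu_k[c_i]|+\nu))$. Write $c_k$ for its position. For $k_i<k<k_7$ we have $1-\beta_k=O(\tau^{-2})$. As long as $|c_k|+\tau|c_k-c_{k-1}|\le3\nu$, this gives

$$c_{k+1}-2c_k+c_{k-1}+\tau^{-2}c_k=O(\nu\tau^{-3}).$$

The homogeneous recursion has frequency $\tau^{-1}+O(\tau^{-3})$. Its response to a unit impulse is $O(\tau)$ in position and $O(1)$ in velocity. Over $O(T^2\tau)$ steps, the right hand side therefore changes $c_k$ and $\tau(c_k-c_{k-1})$ by $O(\nu/T)$. The intermediate step $k_i$ contributes $O(\nu/\tau)$. Hence the assumed bound persists, and

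$$\mu_k[c_i]=\nu\Big(\cos\tfrac{k-k_i}\tau+o(1)\Big),\qquad \mu_{k+1}[c_i]-\mu_k[c_i]=-\tfrac\nu\tau\Big(\sin\tfrac{k-k_i}\tau+o(1)\Big).$$

Near a crossing of the level $-0.96\nu$, the first argument of the switches (c) changes monotonically by $\Omega(\eta\nu/\tau)=\Omega(K^{-7/2})$ per step. Their second argument is $O(K^{-4})$. So each crossing has at most one intermediate step, which proves (i).

(ii) After step $k_7$, the second switch in (b) adds the penalty $c_i^2/8$. By Lemma 2(ii) and (iii), $|\mu_k[c_i]|\le\nu/2$ from step $k_7+O(1)$ on. The switches (c) then vanish by Lemma 1(iii).

The oscillator now decays geometrically for $\Omega(K)$ steps, until the timer passes $S$. Afterwards it is free, so it remains of size $e^{-\Omega(K)}$ up to step $k_{\max}$. Another application of Lemma 1(iii) completes the proof. □

The windows are disjoint and occur in cyclic order, because $\ell<1$ and $5+\ell<2\pi$. *Cycle $j$* extends from the start of window $(1,j)$ to the start of window $(1,j+1)$. Between $T^2$ and $2T^2$ cycles take place before step $k_7$.

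### 4.4 One Cycle Performs One Step of the Machine

Put

$$\gamma=\frac{\zeta}{2(1+\chi)(1+\chi')},\qquad \rho_j=K^{-6}\gamma^j.$$

In the *ideal state* at the start of cycle $j$, we have $u=\rho_jU_j$, the registers $s,s',z,z',r',o,o'$ are zero, and all these registers are at rest. Let $e_j$ be the distance of their actual positions and velocities from the ideal state. The register $r$ is not included here. No force acts on the registers before the first window, so $e_0=0$.

**Lemma 4** *There is a constant $c_0>0$ such that, under (S) and before step $k_7$,*

$$e_j\le e^{-c_0\tau/2}.$$

*Throughout cycle $j$, all registers except $r$ and $r'$ have positions and velocities $O(\rho_j)$. At the start of window $(2,j)$, the register $r'$ is at rest at*

$$\sigma_j=\frac{\rho_j\,(U_j)_{\rm acc}}{1+\chi},$$

*up to an error $O(e^{-c_0\tau/3})$ in position and velocity.*

*Proof* Assume the bound on $e_j$. Call a quantity *negligible* if it is at most $\tau^{O(1)}(e_j+e^{-c_0\tau})$. Since

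$$\rho_j\ge e^{-O(T^2\log T)}=e^{-o(\tau)},$$

a negligible quantity is smaller than $\rho_j$ times any fixed power of $1/\tau$.

We repeatedly use the following fact. Consider a group of coordinates on which, during a window, the only force comes from the switches of some rows $B$ of $B_i$. This force lies in the range of $B^T$ and depends only on $B\mu_k$, also at the two exceptional steps. So the component in $\ker B$ is free. By Lemma 2(ii), the orthogonal component decays geometrically, and each exceptional step multiplies it by at most a constant. The window lasts $\Omega(\tau)$ steps, so this component ends up below $e^{-c_0\tau}$ for a suitable $c_0$.

In particular, *a group that is at rest is carried to its orthogonal projection onto $\ker B$ and is at rest again, up to negligible errors.* Negligible velocities cause only negligible drift within a cycle. We follow the cycle, omitting negligible errors.

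*Window 1.* The projection onto the graph of $\hat M$ gives

$$(s',z',r')=\frac{\rho_j}{1+\chi}MU_j.$$

This proves the claim on $r'$. Until window 2, each pair $(s_l,z_l)$ feels only its gate. By Lemma 2(i) its velocity stays negligible, and hence so does its position.

*Windows 2 and 3.* Fix $l$, and let $\bar s$ and $\bar z$ be the values of $s_l'$ and $z_l'$ after window 1. Then $|\bar s|=\Theta(\rho_j)$ and $|\bar z|=O(\zeta\rho_j)$. Moreover, $\bar s>0$ exactly when $l$ belongs to the branch taken at step $j$.

Suppose for the moment that

$$|\mu_k[s_l]|=O(|\bar s|),\qquad \kappa|\mu_k[z_l]|\le\eta|\bar s|/5. \tag{9}$$

By Lemma 1(ii), the gate then exerts a force $O(\eta^2|\bar s|)$ on $s_l$. In window 2, the difference $s_l-s_l'$ decays geometrically, with its velocity, to size $O(\eta^2|\bar s|)$, by Lemma 2(iii). The sum $s_l+s_l'$ feels only the gate. After window 2, the same is true of the difference.

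Over $O(\tau)$ steps, forces and velocities of size $O(\eta^2|\bar s|)$ cause a displacement $O(\eta^2\tau^2|\bar s|)=o(|\bar s|)$. Consequently

$$|\mu_k[s_l]-\bar s/2|\le|\bar s|/4$$

from $O(1)$ steps after the start of window 2 until the start of window 4.

During those first $O(1)$ steps, $z_l$ grows by at most a constant factor, by Lemma 1(i). So it stays negligible. Afterwards, (9) shows that the gate is off if $\bar s>0$ and on if $\bar s<0$. From then until window 4, the pair $(z_l,z_l')$ obeys a linear recursion. The coordinate $z_l$ stays negligible until window 3, and there are two cases.

- If $\bar s>0$, window 3 projects $(0,\bar z)$ onto the line $z_l=z_l'$. The result is $z_l'=\bar z/2$.
- If $\bar s<0$, the pair feels the strongly convex penalty $\frac{\kappa^2}2\big((z_l-z_l')^2+z_l^2\big)$. The result is $z_l'=0$.

In both cases $\mu_k[z_l]=O(\zeta\rho_j)=o(\eta|\bar s|)$ throughout. Together with the bounds on $s_l$, this shows by induction on $k$ that (9) persists.

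*Window 4.* The registers $u,o,s',r'$ are projected to zero, whatever their velocities. Each pair $(s_l,z_l)$ feels its gate and the penalty $\frac{\kappa^2}2(s_l^2+z_l^2)$. Their sum is a fixed strongly convex function with minimum zero at the origin. By Lemma 2(ii), the pair becomes negligible. By Lemma 2(i), it stays so for the rest of the cycle. The register $z'$ is free and at rest.

*Windows 5 and 6.* The block of $z'$ for the branch taken now equals $\zeta\rho_jU_{j+1}/(2(1+\chi))$, and the other blocks are zero. The projection onto the graph of $\hat Q$ gives

$$u=\frac{Qz'}{1+\chi'}=\rho_{j+1}U_{j+1}.$$

Window 6 then clears $z'$ and $o'$.

The estimates above also give the bound $O(\rho_j)$. They show that

$$e_{j+1}\le\tau^{c_1}(e_j+e^{-c_0\tau})$$

for a constant $c_1$. Since $e_0=0$ and $j\le2T^2$, we obtain $e_{j+1}\le e^{O(T^2\log T)-c_0\tau}\le e^{-c_0\tau/2}$. This closes the induction. □

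### 4.5 Amplification

Let $\xi_j=(\lambda_k[r],\tau v_k[r])^T$ at the first step $k$ of window $(6,j)$, and put $\xi_{-1}=0$. Define

$$\Gamma=\frac12\begin{pmatrix}1&2\pi-\ell\\0&1\end{pmatrix}\begin{pmatrix}\cos3\ell&\frac13\sin3\ell\\-3\sin3\ell&\cos3\ell\end{pmatrix}\approx-\begin{pmatrix}8.56&0.21\\1.49&0.07\end{pmatrix}.$$

The displayed entries are accurate to within $0.01$.

**Lemma 5** *Under (S) and before step $k_7$,*

$$\xi_j=\Gamma\xi_{j-1}+\tfrac12(\sigma_j,0)^T+o(\|\xi_{j-1}\|+\sigma_j)+O(e^{-c_0\tau/4}). \tag{10}$$

*Between the starts of windows $(6,j-1)$ and $(6,j)$, the positions and velocities of $r$ and $r'$ are $O(\|\xi_{j-1}\|+\rho_j)$.*

*Proof* Write $r_k=\lambda_k[r]$. By (4) and (8), outside window 2 we have

$$r_{k+1}-2r_k+r_{k-1}=-9\theta_k\tau^{-2}r_k+O\big(\tau^{-2}|r_k-r_{k-1}|+\tau^{-4}|r_k|\big).$$

Apart from two exceptional steps, $\theta_k=1$ in window 6 and $\theta_k=0$ elsewhere. This is a discretization of $\ddot r=-9\theta r$ with step $1/\tau$. Over $O(\tau)$ steps, its transition matrix in the variables $(r,\tau v)$ differs from the continuous one by $o(1)$. By Lemma 3, the spring acts for scaled time $\ell+o(1)$, and the motion is free for scaled time $2\pi-\ell+o(1)$. This gives the two matrices in $\Gamma$.

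In window 2, the mean $(r+r')/2$ feels only the trigger. By Lemma 2(iii), the difference $r-r'$ and its velocity decay to relative size $O(\eta^2)$. Since $\tau\eta^2=o(1)$, the register $r$ leaves the window with the position and scaled velocity of the mean, up to the errors in (10).

By Lemma 4, $r'$ enters the window at rest at $\sigma_j$, with an error that drift enlarges by at most $O(\tau)$. The window therefore halves the position and velocity of $r$ and adds $\sigma_j/2$ to its position. Halving commutes with free motion, which proves (10). The same estimates give the last claim. □

### 4.6 Proof of Theorem 1

By Lemmas 4 and 5, all registers are $O(K^{-5})$ as long as the preceding vectors $\xi_j$ are $O(\vartheta)$. For large $T$ this is stronger than (S). By induction on $k$, condition (S) therefore holds before step $k_7$ for as long as $\xi_j=O(\vartheta)$.

*(i) The machine does not accept.* Then $\sigma_j=0$ for all $j$. Since $\|\Gamma\|<9$, equation (10) gives

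$$\|\xi_j\|=O(10^{2T^2}e^{-c_0\tau/4}).$$

So (S) holds up to step $k_7$. The trigger is never active during this time, and $w$ stays at rest at zero.

By step $k_7$, at least $T^2$ cycles have passed. All registers then have positions and velocities at most $e^{-T}$. In the next $O(1)$ steps they grow by at most a constant factor.

After that, by Lemma 3(ii), they feel only the gates, for as long as (S) holds and the trigger is inactive. By Lemma 2(i), their velocities remain $O(e^{-T})$. Up to step $k_{\max}$, their positions are thus at most $T^{O(1)}e^{-T}$. Hence (S) persists, and the trigger stays inactive.

For $2K\le k\le k_{\max}$, the gates are the only terms of $\varphi$ that can be nonzero at $\lambda_k$. Therefore

$$\varphi(\lambda_k)\le T^{O(1)}e^{-2T}\le\epsilon.$$

Together with (6), this gives $i_{\rm ex}\le2K$.

*(ii) The machine accepts.* It is in state acc at exactly one step $j_0\le T$. Thus $\sigma_j=0$ for $j\ne j_0$, and

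$$e^{-O(T\log T)}\le\sigma_{j_0}\le K^{-6}.$$

As in case (i), $\xi_{j_0-1}$ is of size $e^{-\Omega(\tau)}$. By (10),

$$\xi_{j_0}=\tfrac12\sigma_{j_0}\big(1+o(1),\,o(1)\big)^T.$$

This vector lies in the cone $\{(y_1,y_2):|y_2|\le|y_1|\}$. By (10) and the entries of $\Gamma$, each further cycle keeps $\xi_j$ in the cone and multiplies the absolute value of its first component by a factor between $8$ and $9$.

After $O(T\log T)$ cycles, and hence before step $k_7$, this absolute value lies in $[3\vartheta,27\vartheta]$ for the first time. Condition (S) holds up to that point. So there is a step $k^\circ<k_7$ with

$$|\mu_{k^\circ}[r]|\ge2\vartheta.$$

From here on we need no control over the clock or the registers. With $y=\mu_{k^\circ}[w]$, the terms (e) and the bound (7) give

$$\lambda_{k^\circ+1}[w]\ge(1-\delta)y+\kappa^2(\eta\vartheta-y)_+\ge\kappa^2K^{-6}-2K^{-7}.$$

By (7) again, $\lambda_k[w]\ge\kappa^2K^{-6}/2$ for $k^\circ<k\le R$. For these steps,

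$$\varphi(\lambda_k)\ge\tfrac\delta2\lambda_k[w]^2\ge\tfrac18\kappa^4\delta K^{-12}>2\epsilon.$$

For $k\le k^\circ$, the timer is at most $S_7$, so term (a) alone exceeds $2\epsilon$. This proves (ii).

It remains to make the box bounded. Since $\|v_k\|\le K$, the arguments of all functions $h_I$ are bounded by some $Z=T^{O(1)}$ up to step $k_{\max}$. Intersect every interval with $[-Z,Z]$. This changes neither these iterates nor their function values. It also preserves $L^*=1$, the nonnegativity of $\varphi$ and the minimizer $\lambda^*$, so (6) remains valid. Finally, translate the starting point to the origin. □

## 5 Discussion

The bound of Richter et al (2013) is easy to evaluate up to a modest factor on our instances, or at least to bound by the explicit number $k_{\max}$. Corollary 1 shows that no efficient refinement of it can be nearly tight on all instances. Since $i_{\rm ex}\le k_{\max}=2^{O(N)}$ there, a tight certifier must in the worst case spend at least a fixed power of the number of iterations that it certifies. The lower bound carries over to any class of parameter sets that includes singletons. It leaves room for tight bounds on well-conditioned or otherwise structured problems.

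Momentum is essential to the result. A step of the plain gradient method is nonexpansive, so $i$ steps can be simulated with $O(\log i)+\mathrm{poly}(N)$ digits. Approximating its objective value after $i$ steps is therefore in PSPACE. The analogue of Theorem 1 for that method would imply $\mathrm{PSPACE}=\mathrm{EXP}$.

Our construction relies on exact arithmetic and exact data, because the registers become doubly exponentially small. It says nothing about implementations with a fixed word length, whose iterates can be predicted in polynomial space. We leave open whether tight certification is PSPACE-hard for such implementations, or for parameter sets with nonempty interior. It is also open whether restarted variants of the method admit efficient tight certificates.
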